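# Cache-Oblivious Memory Allocation: Tight Bounds on the Extra Cache Needed by Online, Non-Moving Allocators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocator that always hands out fresh memory keeps consecutive objects together, but pays a cold miss for every line. A Last-In First-Out allocator avoids cold misses, but can scatter consecutive objects. We ask whether one allocator can remove the cold misses of fresh allocation and keep its locality, for all cache sizes and line sizes at once. We study serial programs and online allocators that never move objects, count only misses on program data, and let caches and objects have up to $N$ words. We show that a cache $\Theta(\log N)$ times larger is necessary and sufficient. The upper bound is deterministic, allows mixed object sizes, and loses a factor $O(\log N)$ in misses. The lower bound holds for randomized allocators, unit-size objects, tall caches, and any finite loss in misses. For unit-size objects, knowing the line size reduces both factors to constants.

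## I. Introduction

The cache complexity of a program that uses temporary storage depends on where that storage is placed. Tang [1] makes this point for recursive matrix multiplication. Consider a cache of $M$ words with lines of $B$ words. If every temporary matrix occupies fresh memory, the eight-way parallel algorithm incurs $\Theta(n^3/B)$ serial misses. If blocks are recycled in Last-In First-Out (LIFO) order, most cold misses disappear and the bound becomes $O(n^3/(B\sqrt M)+n^2/B)$. The allocator needs to know neither $M$ nor $B$.

It would be convenient to have this for every program. One could then analyze an algorithm as if its objects were laid out in allocation order, ignore the cold misses, and leave the rest to the allocator. Write $Q^*$ for the cost that such an analysis gives.

Neither of the two allocators above attains $Q^*$. Fresh allocation fails on a loop that allocates and frees one word. LIFO fails once its free list is scattered. This raises our question: *is there an allocator that is itself cache-oblivious, in the sense that it comes close to $Q^*$ for all programs and all $M$ and $B$?*

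| Allocator | Knows | Object sizes | Cache factor $\alpha$ | Miss factor $\beta$ |
|---|---|---|---|---|
| LIFO (Proposition 2) | nothing | 1 | at least $B$ | any |
| LINE-LIFO (Theorem 3) | $B$ | 1 | 5 | 10 |
| NEST (Theorem 6) | $N$ | $1,\dots,N$ | $O(\log N)$ | $O(\log N)$ |
| Any, even randomized (Theorem 7) | $N$ | 1 | $\Omega(\log N)$ | any |

*Fig. 1. Results for online, non-moving allocators. With a cache of $\alpha M$ words, an allocator must incur at most $\beta Q^*$ misses, plus a term independent of the program. In the last two rows, one allocator must serve all $M\le N$ and all line sizes.*

**Our Contributions (Fig. 1):**

- We give an allocator, NEST, with $\alpha,\beta=O(\log N)$ for all $B\le M\le N$. Two sources of logarithmic loss arise: the number of size classes and the number of cache scales. A barrier potential makes these losses add rather than multiply. LIFO, by contrast, needs $\alpha=\Omega(\sqrt N)$ even on tall caches.
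- We prove that every online, non-moving allocator needs $\alpha=\Omega(\log N)$. The classical logarithmic lower bounds for allocation [4]–[6] concern space and depend on mixing object sizes. Ours holds for unit-size objects, where no space need be wasted at all.
- For unit-size objects, we show that knowing $B$ gives constant factors. The logarithm is therefore the price of obliviousness, and a tall cache does not remove it.

**Organization:** Section II defines the model. Section III constructs the allocators. Section IV proves the lower bound. Section V concludes and reviews related work.

## II. Cost Models and Programming Model

Logarithms are binary, and $B\le M\le N$ are powers of two.

**Programming Model:** A *trace* $\sigma$ is a finite sequence of operations. Each operation allocates an object of at most $N$ words, touches one word of a live object, or frees a live object. Every object is eventually freed. Allocating or freeing an object touches all of its words. The first of these touches models initialization. The second ensures that evicting live data is eventually charged, as a write-back would be.

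An *allocator* gives each new object an interval of addresses disjoint from those of the live objects. It sees only the past and never moves an object. If it is randomized, the trace is fixed before its coins are tossed. As in the classical theory [4], we study placement alone, and the allocator's own bookkeeping is not charged.

**Memory Model:** We use the ideal-cache model [2]. Let $Q(\sigma;M,B)$ be the number of misses under the allocator's placement.

The *fresh layout* places the objects consecutively from address 0, in allocation order and with no reuse. We call its lines *virtual*, and the allocator's lines *physical*. Let $Q^*(\sigma;M,B)$ be the number of ideal-cache misses in the fresh layout, excluding the first miss on each line.

An allocator is *$(\alpha,\beta)$-competitive at $(M,B)$*, where $\alpha\ge1$, if there is a $\gamma$ such that every trace satisfies

$$\mathbb E\,Q(\sigma;\alpha M,B)\le\beta\,Q^*(\sigma;M,B)+\gamma. \tag{1}$$

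**Phases:** Our upper bounds use a phase argument in the style of Sleator and Tarjan [7]. Put $m=M/B$ and run the ideal cache on the fresh layout. A virtual line is *pending* if it has been touched and will be touched again. A *transfer* is the eviction or the reloading of a pending line, so there are $2Q^*$ transfers.

Cut the execution into *phases* after every $m$-th transfer. A virtual line is *old* in a phase if it was first touched before that phase.

**Lemma 1.**

(a) A phase touches at most $2m$ old lines.

(b) At any time, at most $2m$ of the virtual lines touched so far in the current phase are pending.

(c) If an allocator touches at most $\alpha m$ physical lines in every phase, then $Q(\sigma;\alpha M,B)\le2\alpha Q^*+\alpha m$. This holds even with LRU replacement.

*Proof.* A line counted in (a) is in cache at the start of the phase or is reloaded during it. A line counted in (b) is in cache now or was evicted, while pending, during the phase. For (c), LRU misses each physical line at most once per phase, and there are at most $2Q^*/m+1$ phases. ∎

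## III. From LIFO to a Cache-Oblivious Allocator

**Organization:** Section III-A shows how LIFO fails and repairs it when $B$ is known. Section III-B constructs NEST, and Section III-C bounds its cache and space costs.

### A. LIFO and LINE-LIFO

In this subsection all objects have size 1. LIFO returns the most recently freed address that is still free. If there is none, it extends the heap by one word.

**Proposition 2.** If $\alpha<B$, then LIFO is not $(\alpha,\beta)$-competitive at $(M,B)$ for any $\beta$.

*Proof.* Allocate $MB$ objects and free the $M$ objects whose addresses are multiples of $B$. Then run $R$ rounds, each of which allocates $M$ objects and frees them. Finally, free the rest.

Under LIFO each round touches $M>\alpha M/B$ lines, so there are at least $R$ misses. In the fresh layout each round fits in cache and needs only cold misses. Hence $Q^*\le MB$ for every $R$. ∎

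The repair is to recycle whole lines. LINE-LIFO keeps a stack of physical lines. When the first object of a virtual line is allocated, it pops a physical line to host that virtual line, or takes an unused line if the stack is empty. It pushes the host back once all $B$ objects of the virtual line have been allocated and freed.

**Theorem 3.** For unit-size objects, LINE-LIFO with line size $B$ is $(5,10)$-competitive at $(M,B)$ for every $M\ge B$.

*Proof.* Fix a phase. Call a physical line *novel* if it is taken during the phase without having been pushed earlier in the phase. A line is touched when it is pushed. So at its first touch in the phase, a physical line either hosts an old virtual line or is novel. At most $2m$ lines are of the first kind.

When the last novel line is taken, no line pushed during the phase is still on the stack. Hence each earlier novel line hosts a virtual line that was started in the phase and still has a live object. By Lemma 1(b) there are at most $2m$ of these. The phase thus touches at most $4m+1\le5m$ physical lines, and Lemma 1(c) applies. ∎

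### B. Nested Epochs with Slack Thresholds (NEST)

NEST keeps a nested sequence of blocks for each size class, one block per scale. It leaves a block only after many of its recent objects have survived, and then moves to the emptiest part of a larger block. Density thresholds that change from level to level are borrowed from sparse tables [8], although here nothing is ever moved.

**Classes.** Round the size of an object up to a power of two, $2^c$. We call $c$ its *class* and $2^c$ its *weight*. There are $C=\log N+1$ classes.

A *block* of class $c$ is an aligned interval whose length is a power of two, divided into slots of $2^c$ words. Its *density* is the fraction of slots that are occupied.

**Epochs.** Let $x_j=16^j$, let $L$ be least with $x_L\ge4N$, and put $\delta=1/(2L+2)$. At each level $j=0,\dots,L$, the allocations are divided into consecutive *epochs*. Each level-$j$ epoch with $j<L$ lies within a level-$(j+1)$ epoch, its *parent*. The *live weight* of an epoch is the total weight of its objects that are still live.

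**Slacks.** Each epoch has a fixed vector of *slacks* $g_c>0$, one per class. From it we define $y_c=g_c+\delta$ and $Y=\sum_c y_c^{-2}$. Let $a_c$ be the least power of two with

$$a_c\ \ge\ \max\left\{\frac{2}{y_c},\ \frac{2}{\delta Y y_c^{2}}\right\}. \tag{2}$$

A level-$j$ epoch has a block $D_c$ of $a_cx_j$ words for every class with $2^c\le x_j$. Thus a class with little slack gets a large block, whose density rises slowly.

At level $L$ all slacks are $1/4$, so all level-$L$ blocks have the same length. We divide the address space into *arenas* of this length. An arena belongs permanently to the first class that uses it.

```
ALLOC(s)
  c ← ⌈log s⌉;  h ← least level with x_h ≥ 2^c
  put the object in a free slot of block D_c of the current level-h epoch
  j ← least level whose current epoch has live weight < x_j  (L+1 if none)
  for i = j−1 down to 0:  OPEN(i)

OPEN(i)      // replace the current level-i epoch; primes denote the new one
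  if i = L, then for every class c:
      g'_c ← 1/4
      D'_c ← an arena of class c with density ≤ 1/4,
             or the lowest unused arena if there is none
  else, with y, a, D taken from the current level-(i+1) epoch:
      for every class c:
          p_c  ← (live weight of that epoch in class c) / x_{i+1}
          g'_c ← y_c − p_c / a_c
      compute a' from g' by (2)
      for every class c with 2^c ≤ x_i:
          D'_c ← a least dense aligned piece of D_c of a'_c · x_i words
```

*Fig. 2. The NEST allocator. It starts by calling OPEN(L), …, OPEN(0). A free simply empties the object's slot.*

Three facts follow from the code.

- **(E1)** When a level-$j$ epoch ends, its live weight is at least $x_j$.
- **(E2)** When a level-$j$ epoch with $j<L$ begins, its parent has live weight less than $x_{j+1}$. Thus $\sum_c p_c<1$.
- **(E3)** Just before any allocation, the current level-$j$ epoch has live weight less than $2x_j$.

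For (E3), note that a level-0 epoch ends after every allocation, so its live weight is then 0. For $j\ge1$, (E2) and induction give a live weight less than $x_j+2x_{j-1}\le 2x_j$.

The next proof is a scalar form of the barrier argument of Batson, Spielman and Srivastava [9].

**Lemma 4.** Every step in Fig. 2 can be carried out, and every epoch satisfies

$$\sum_c a_c\le A:=16C+8(L+1)=O(\log N).$$

*Proof.* Let $u_j=\frac12+(L-j)\delta$. We show that at the start of each level-$j$ epoch the slacks are positive and

$$\sum_c\frac1{g_c}\le4C,\qquad \operatorname{density}(D_c)\le u_j-g_c\ \text{ for each of its blocks}. \tag{3}$$

This is immediate for $j=L$. Suppose it holds for a level-$(j+1)$ epoch, and use primes for a child of that epoch.

**Potential bound:** By (2), $p_c/a_c\le y_c/2$. Hence $y_c/2\le g'_c\le y_c$, and

$$\frac1{g'_c}-\frac1{y_c}=\frac{p_c}{a_cy_cg'_c}\le\frac{2p_c}{a_cy_c^2}\le p_c\,\delta Y.$$

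On the other hand,

$$\sum_c\frac1{g_c}-\sum_c\frac1{y_c}=\sum_c\frac{\delta}{g_cy_c}\ge\delta Y.$$

Since $\sum_c p_c<1$, we get $\sum_c1/g'_c\le\sum_c1/g_c\le4C$.

**Nesting:** Since $\delta\le y_c$, we have $y_c/2\le y'_c\le2y_c$, and so $Y'\ge Y/4$. The right side of (2) therefore grows by a factor of at most 16. Hence $a'_c\le16a_c$, that is, $a'_cx_j\le a_cx_{j+1}$.

Also $y_c\le\frac14+(L+1)\delta<1$ at every level, so $a'_c\ge2$. Thus, if $2^c\le x_j$, the block $D_c$ splits evenly into aligned pieces of $a'_cx_j$ words, each consisting of whole slots.

**Density bound:** When the child begins, the density of $D_c$ is at most

$$u_{j+1}-g_c+p_c/a_c=u_j-g'_c.$$

A least dense piece obeys the same bound. This proves (3).

**Free slot:** Just before an allocation, (E3), (2) and (3) show that the block used has density strictly less than

$$u_h-g_c+2/a_c\le u_h+\delta\le1.$$

So it has a free slot.

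**Total size:** Rounding at most doubles the right side of (2). Hence $\sum_c a_c\le2\left(\sum_c2/y_c+2/\delta\right)\le16C+8(L+1)$. ∎

### C. Cache and Space Bounds of NEST

A *window* is a sequence of consecutive allocations. Its *load* is the largest total size of its objects that are live just after one of its allocations. A window of small load may be arbitrarily long.

**Lemma 5.** Under NEST, the objects of a window of load at most $z$, where $1\le z\le2N$, occupy at most $64Az/B+2C$ physical lines, for every $B$.

*Proof.* Let $j$ be least with $x_j\ge2z$. Then $j\le L$ and $x_j<32z$. The live objects of the window always weigh less than $2z\le x_j$. By (E1), the window cannot contain a completed level-$j$ epoch, so it meets at most two level-$j$ epochs.

Each object of the window weighs less than $x_j$, so by nesting it lies in a block of one of these two epochs. There are at most $2C$ such blocks, of total length at most $2Ax_j\le64Az$. Each block is either a union of lines or a part of one line. ∎

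**Theorem 6.** For every $N$ there is a deterministic online, non-moving allocator for objects of at most $N$ words, and an $\alpha=O(\log N)$, such that

$$Q(\sigma;\alpha M,B)\le2\alpha\,Q^*(\sigma;M,B)+\alpha M/B$$

for all traces $\sigma$ and all $B\le M\le N$. The bound also holds with LRU replacement. If at most $S$ words are live at once, the highest address used is $O((S+N)\log N)$.

*Proof.* The allocator is NEST.

**One virtual line:** The objects wholly inside a virtual line form a window of load at most $B$. At most two other objects meet the line, each in at most $B$ consecutive words. By Lemma 5, the words of one virtual line occupy at most $64A+2C+4\le65A$ physical lines.

**Cache bound:** Fix a phase. Call an object *inner* if its initialization lies entirely within the phase. The inner objects form a window. Just after any of their allocations, every live inner object lies in pending lines that were touched in the phase. By Lemma 1(b), the window has load at most $2M$. So the inner objects occupy at most $128Am+2C\le129Am$ physical lines.

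Any other word touched in the phase either lies in an old line, or was initialized during the phase as part of an object whose initialization crosses a phase boundary. There are at most two such objects. The lines that one of them initializes in the phase are all pending when the initialization or the phase ends, whichever comes first.

By Lemma 1(a) and (b), these other words lie in at most $2m+2\cdot2m=6m$ virtual lines, and hence in at most $390Am$ physical lines. Lemma 1(c) now applies with $\alpha=519A$.

**Space bound:** At level $L$ we have $a_c\le2\max\{8,\,2/(\delta C)\}=O(1)$, so an arena has $O(N)$ words. A class takes a new arena only when all of its arenas have density above $1/4$. The total live weight is less than $2S$, so each class holds at most $8S+O(N)$ words. Summing over the $C$ classes gives the bound. ∎

### D. Discussions

Lemma 5 plays two roles. Applied to one virtual line it gives spatial locality, and applied to a whole phase it gives reuse.

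Setting every $a_c$ to $\Theta(L)$ would also guarantee a free slot, but would give $\alpha=\Theta(\log^2N)$. Rule (2) saves a logarithm because all classes share one budget of survivors, $\sum_cp_c<1$.

## IV. Lower Bound for Online Allocators

**Theorem 7.** Suppose that an online, non-moving allocator, possibly randomized and possibly depending on $N$, is $(\alpha,\beta)$-competitive on traces of unit-size objects at every $(M,B)$ with $B^2\le M\le N$. Then $\alpha>2^{-12}\log N$, whatever the values of $\beta$ and $\gamma$ in (1).

The idea is to let a few random objects survive at each of many time scales. To stay within one cache, the allocator must return to lines holding the survivors of the matching scale. These survivors fill about a $1/\alpha$ fraction of those lines, so only $O(\alpha)$ scales can coexist. The allocator might try to escape by using lines sparsely. We prevent this by making shorter-lived survivors come in longer runs.

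Round $\alpha$ up to a power of two. It suffices to derive a contradiction from $2^{11}\alpha\le\log N$. We take one $\gamma$ that works for all the finitely many pairs $(M,B)$. A *cell* is a physical address, and a *$b$-line* is an aligned interval of $b$ cells. The notation of Section III is no longer in force.

### A. The Hard Trace

**Parameters.** Set

$$D=\log\alpha+4,\qquad G=2^9\alpha^2,\qquad b_k=G^k\ \ (0\le k\le D),\qquad X=b_D^2,$$

$$L_k=\lceil2^{9-k/2}\alpha\rceil\ \ (0\le k<D),\qquad L=\sum_kL_k.$$

Divide the levels $L,L-1,\dots,1$, in this order, into *stages* $0,\dots,D-1$, where stage $k$ has $L_k$ levels. Level 0 alone forms stage $D$. For a level $i$ in stage $k$, put

$$r_i=b_k,\qquad n_i=2^iX/r_i,\qquad M_i=2^{i+2}X.$$

Note that $r_i$ is nonincreasing in $i$ and that $n_i\ge G$.

We have $D\le4\alpha$ and $\sum_k2^{-k/2}<3.5$, so $L\le1796\alpha$. Also $\log X=2(\log\alpha+4)(2\log\alpha+9)\le72\alpha$. Thus $\log M_L\le1870\alpha\le\log N$. Hence $r_i^2\le M_i\le N$, and (1) applies at every $(M_i,r_i)$.

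**The trace.** Let $K\ge\sum_in_i$ be a large integer. A *burst* is $X$ consecutive allocations. The trace has $K^{L+1}$ bursts, divided into *level-$i$ epochs* of $K^i$ consecutive bursts for each $i=0,\dots,L$. After the allocations of each burst, we do the following.

1. Independently draw at most one level, choosing level $i\ge1$ with probability $n_i/K^i$.
2. If level $i$ is drawn, split the burst into *runs* of $r_i$ consecutive allocations and *mark* one run uniformly at random. Its objects are *pinned at level $i$* if fewer than $2n_i$ runs were marked at level $i$ earlier in the current level-$i$ epoch.
3. Free all objects of the burst that are not pinned.
4. For each level $i\ge 1$ whose epoch ends with this burst, free the objects pinned at level $i$, one run at a time.

The trace does not depend on the allocator's coins, so (1) also holds in expectation over the trace.

The *mass* of a random set of allocations is its expected size divided by the total number of allocations. A level-$i$ epoch is *wide* if its allocations touch more than $\alpha M_i/r_i$ distinct $r_i$-lines.

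**Lemma 8.** If $K$ is large enough, then for each $i=0,\dots,L$, the allocations in wide level-$i$ epochs have mass at most $1/G$.

*Proof.* Consider the fresh layout with line size $r_i$. Keep in cache the current burst and all live runs pinned at levels at most $i$. These consist of whole lines and take at most $X+\sum_{j=1}^i2^{j+1}X\le M_i-X$ words.

A run pinned at a higher level lies within one line and costs one miss when it is freed. There are at most $2n_jK^{L+1-j}$ runs pinned at level $j$. Hence

$$Q^*(\sigma;M_i,r_i)\le cK^{L-i},\qquad\text{where } c=2\sum_jn_j \text{ does not depend on } K.$$

Each wide level-$i$ epoch causes a miss in a cache of $\alpha M_i$ words with line size $r_i$. There are $K^{L+1-i}$ level-$i$ epochs, all of equal length. By (1), the expected fraction that are wide is at most $(\beta c+\gamma)/K$. ∎

Fix such a $K$.

### B. A Sieve on the Allocations

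A *stage-$k$ epoch* is an epoch of the highest level in stage $k$. In particular, a stage-$D$ epoch is a burst. We construct sets of allocations $T_0\supseteq T_1\supseteq\dots\supseteq T_D$ with the following property.

> **(I$_k$)** In each stage-$k$ epoch, the allocations in $T_k$ use at most $2^{-k}b_k$ distinct cells of each $b_k$-line.

Let $T_0$ contain all allocations. Then (I$_0$) holds because $b_0=1$.

Given $T_k$, consider each stage-$(k+1)$ epoch and each $b_{k+1}$-line. List the cells of the line that allocations in $T_k$ use during the epoch, in order of first such use. Keep in $T_{k+1}$ those of these allocations that go to the first $2^{-k-1}b_{k+1}$ cells on the list.

Let $Z_k=T_k\setminus T_{k+1}$. Whether an allocation belongs to $T_k$ or $Z_k$ depends only on its own address and on earlier addresses.

**Lemma 9.** For $0\le k<D$, the mass of $Z_k$ is at most $2^{-4-k/2}+20\alpha/G$.

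*Proof.* Write $b=b_k$ and $b'=Gb$. Call $b$-lines *small* and $b'$-lines *big*. Put $\theta=2^{1-k}b'/L_k$.

Let $i$ be a level in stage $k$. An allocation $t\in Z_k$ is *$i$-poor* if, at the start of its burst, its big line holds fewer than $\theta$ live objects that belong to $Z_k$ and are pinned at level $i$.

**Every allocation in $Z_k$ is often poor:** Fix $t\in Z_k$. The objects counted for different levels $i$ are distinct and live at the same time, so they occupy distinct cells. All of them belong to $T_k$ and were allocated in the current stage-$k$ epoch. By (I$_k$), there are at most $2^{-k}b'=\theta L_k/2$ of them in total.

So $t$ is $i$-poor for at least half the levels $i$ of stage $k$. Therefore

$$\operatorname{mass}(Z_k)\le2\max_i\ \operatorname{mass}(i\text{-poor allocations}). \tag{4}$$

**Few poor allocations are pinned:** Fix a level $i$ in stage $k$ and a level-$i$ epoch $E$. Call an allocation $t$ in $E$ *exposed* if

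- (a) $t$ is $i$-poor;
- (b) the allocations of $E$ up to and including $t$ touch at most $\alpha M_i/b$ small lines; and
- (c) fewer than $2n_i$ runs were marked at level $i$ in $E$ before the burst of $t$.

Let $t$ be exposed. Since $t\in Z_k$, the allocations in $T_k$ of its stage-$(k+1)$ epoch, up to and including $t$, have used more than $2^{-k-1}b'$ cells of its big line. That epoch lies inside $E$, and $E$ lies inside a stage-$k$ epoch. By (I$_k$), each small line supplies at most $2^{-k}b$ of these cells. So by time $t$, the allocations of $E$ have touched more than $G/2$ small lines within this big line.

Applying (b) to the last exposed allocation of $E$, we see that at most $2\alpha M_i/b'$ big lines receive exposed allocations in $E$.

In one big line, at most $\theta+b$ exposed allocations of $E$ are pinned at level $i$. To see this, consider the last burst that contains such an allocation. The ones from earlier bursts are still live, so by (a) there are fewer than $\theta$ of them. The last burst adds at most $r_i=b$.

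Thus the number of exposed allocations of $E$ that are pinned at level $i$ is always at most

$$(\theta+b)\,\frac{2\alpha M_i}{b'}=2^iX\cdot8\alpha\left(\frac{2^{1-k}}{L_k}+\frac1G\right). \tag{5}$$

**Hence few allocations are poor:** Condition on the allocator's coins and on all draws before a given burst of $E$. Because the allocator is online, this determines the addresses in the burst, and hence which of its allocations are exposed. By (c), each exposed allocation is then pinned at level $i$ with probability exactly

$$\frac{n_i}{K^i}\cdot\frac{r_i}{X}=\frac{2^i}{K^i}.$$

So the expected number of exposed allocations in $E$ is at most $K^i/2^i$ times (5). Each level-$i$ epoch has $K^iX$ allocations. The exposed allocations of all these epochs therefore have mass at most $8\alpha(2^{1-k}/L_k+1/G)$.

An $i$-poor allocation that is not exposed lies in a level-$i$ epoch that is wide or has at least $2n_i$ marks at level $i$. The first case has mass at most $1/G$, by Lemma 8. The number of marks is binomial with mean $n_i$, so by Chebyshev's inequality the second case has mass at most $1/n_i\le1/G$. By (4),

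$$\operatorname{mass}(Z_k)\le\frac{32\alpha\,2^{-k}}{L_k}+\frac{16\alpha+4}{G}\le2^{-4-k/2}+\frac{20\alpha}{G}.\qquad∎$$

*Proof of Theorem 7.* By Lemma 9 and $D\le4\alpha$,

$$\operatorname{mass}(T_D)\ \ge\ 1-\frac{3.5}{16}-\frac{80\alpha^2}{G}=\frac58.$$

A burst that is not wide touches at most $\alpha M_0/b_D=4\alpha X/b_D$ distinct $b_D$-lines. Its objects occupy distinct cells. By (I$_D$), at most $2^{-D}\cdot4\alpha X=X/4$ of them belong to $T_D$. Lemma 8 with $i=0$ then gives

$$\operatorname{mass}(T_D)\le\frac14+\frac1G<\frac58,$$

a contradiction. ∎

The proof works with $X$ replaced by any larger power of two, provided $M_L\le N$. Taking $X=b_D^{\,d}$ shows that $\alpha=\Omega(\log N)$ persists under the stronger tall-cache assumption $M\ge B^d$, for every fixed integer $d\ge2$.

The separation can also be stated without $Q^*$. Suppose $1\le\alpha\le2^{-12}\log N$. By Theorems 3 and 7, every online, non-moving allocator has a pair $B^2\le M\le N$ at which its expected misses with cache $\alpha M$ exceed those of LINE-LIFO with cache $5M$ by an unbounded factor.

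## V. Conclusion and Related Works

**Concluding Remarks:** An online, non-moving allocator can compete with the cold-miss-free cost of fresh allocation on all caches of up to $N$ words at once. The optimal cache factor is $\Theta(\log N)$, with or without randomization, and for unit or mixed object sizes. This does not conflict with the constant factors in [1], which concern particular programs.

Several questions remain open. We have not shown that the miss factor $O(\log N)$ of NEST is optimal, and we have not bounded the misses on its own counters. Our hard traces have length superpolynomial in $N$, so short traces may allow better bounds. We have also treated only serial executions, and per-processor allocators under work stealing are a natural next step.

**Related Works:** Apart from [1], the closest work is that of Blelloch and Harper [3]. Their cost model for functional programs makes allocation cheap and lays out objects in allocation order, and our benchmark $Q^*$ follows that idea. They realize their model with a copying garbage collector whose nursery is sized to the cache. We ask what is possible when objects cannot move and the cache is unknown.

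The theory of non-moving allocation has concentrated on space. Robson [4] established logarithmic worst-case fragmentation. Luby, Naor and Orda [5] and Bender et al. [6] also treat randomized allocators. Obstructing an allocator with a few survivors is an idea from this line of work. Those bounds say nothing about unit-size objects, for which LIFO uses optimal space. Theorem 6 keeps a logarithmic space overhead, up to an additive $O(N\log N)$, while adding a guarantee for every cache of at most $N$ words.

Petrank and Rawitz [10] show that the best placement of data for a given cache is hard to approximate even offline. This is one reason to compare with allocation order instead. The effect of allocators on locality has been measured by Grunwald, Zorn and Henderson [11]. More recently, van Kempen and Berger [12] found that general-purpose allocators slow down on an adversarially fragmented heap, while region allocators largely do not. Proposition 2 is a simple worst case of that effect.

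Other separations between cache-aware and cache-oblivious computation include those of Brodal and Fagerberg for sorting and permuting [13], and that of Afshani, Hamilton and Zeh for range reporting [14]. We know of no earlier one for memory allocation.

## References

[1] Y. Tang, "Improving the space-time efficiency of processor-oblivious matrix multiplication algorithms," arXiv:1911.05328, 2019.

[2] M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran, "Cache-oblivious algorithms," *ACM Trans. Algorithms*, 2012.

[3] G. E. Blelloch and R. Harper, "Cache and I/O efficient functional algorithms," *POPL*, 2013.

[4] J. M. Robson, "An estimate of the store size necessary for dynamic storage allocation," *J. ACM*, 1971.

[5] M. G. Luby, J. Naor, and A. Orda, "Tight bounds for dynamic storage allocation," *SODA*, 1994.

[6] M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, and N. Wein, "Tight bounds for memory allocation with and without request fragmentation," arXiv:2608.28462, 2026.

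[7] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[8] A. Itai, A. G. Konheim, and M. Rodeh, "A sparse table implementation of priority queues," *ICALP*, 1981.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[10] E. Petrank and D. Rawitz, "The hardness of cache conscious data placement," *POPL*, 2002.

[11] D. Grunwald, B. Zorn, and R. Henderson, "Improving the cache locality of memory allocation," *PLDI*, 1993.

[12] N. van Kempen and E. D. Berger, "Reconsidering 'Reconsidering custom memory allocation'," arXiv:2605.17119, 2026.

[13] G. S. Brodal and R. Fagerberg, "On the limits of cache-obliviousness," *STOC*, 2003.

[14] P. Afshani, C. Hamilton, and N. Zeh, "Cache-oblivious range reporting with optimal queries requires superlinear space," *Discrete Comput. Geom.*, 2011.
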